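# On the size of the lists needed to compress infinite sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a monotone compression, one infinite program generates a sequence, and a compressor that is shown a prefix of the sequence must print a list containing enough of the program to regenerate that prefix. Moser's theory of polynomial depth omits the compressor when decompression has the full power of Kolmogorov complexity. We ask how large the lists must be if a total computable compressor is kept and decompression time is unrestricted.

For finite strings, polynomial lists are known to suffice. For infinite sequences the answer is $2^{\Theta(\sqrt n)}$. For every $\delta>0$, lists of size $2^{O(\sqrt n)}$ compress every sequence to within $\delta n$ bits of its complexity, while on some sequence of complexity $o(n)$, lists of size $2^{o(\sqrt n)}$ save only $o(n)$ bits. More generally, for sufficiently regular $r(n)$ between $n^{1/2+\epsilon}$ and $n/2$, the optimal list size for redundancy $r$ is $2^{\Theta(\sqrt{n\log(n/r)})}$.

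We also find the limits of polynomial lists. They reach any fixed compression ratio on almost all prefixes of every sequence of complexity $O(\log^2 n)$, and on infinitely many prefixes of every sequence of complexity $O(\log^3 n)$. Both bounds are optimal. They reach redundancy $\delta n$ on all sequences if the compressor may lag $\delta n$ bits behind its input, but no lag $o(n)$ suffices.

## 1 Introduction

Bennett's logical depth [4] compares how well observers of different strength can compress a sequence. Moser [10] gave polynomial versions of this idea, in which the observers are the monotone compressions of Buhrman and Longpré [5]. Such an observer has two parts. A decompressor turns longer and longer prefixes of one infinite program into longer and longer prefixes of the sequence. A compressor, given $n$ bits of the sequence, prints a list, one entry of which is a prefix of the program that yields these $n$ bits. For the strongest observer in [10], which stands for Kolmogorov complexity, the compressor is left out, on the ground that short programs cannot be computed.

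Later work makes this reason less conclusive. Bauwens, Makhlin, Vereshchagin and Zimand [2] showed that one can compute in polynomial time a *list* containing a nearly shortest program for any given string. Teutsch [14] reduced the excess length to a constant (see also [16], and [15] for a negative result on programs for functions).

On the decompression side, little is lost in passing from strings to sequences. Following Gács [7], Ryabko [13] and Doty [6], Barmpalias and Lewis-Pye [1] proved that every sequence $S$ has a single program whose first $K(S[1..n])+O(\log n)$ bits yield $S[1..n]$. As they stress, this program is not obtained effectively from $S$. It is therefore natural to ask whether one can have short lists and a single program at the same time, that is, whether the missing compressor can be put back. To our knowledge this has not been studied.

In this paper we determine the price of putting it back. Suppose the first $n$ bits of a sequence have complexity at most $g$, and we wish to shorten them by a factor $2^s$. Under mild regularity conditions on $g$ and $s$, lists of size $2^{O(\sqrt{gs})}$ achieve this, up to an additive term $O(g+\sqrt{gs}\log n)$ (Theorem 4.1). When $\sqrt{gs}$ is superlogarithmic, there is such a sequence on which lists of size $2^{o(\sqrt{gs})}$ infinitely often gain only a factor $2^{o(s)}$ (Theorem 5.1). For arbitrary sequences, a second lower bound shows that coming within $n2^{-s}$ bits of the complexity takes lists of size $2^{\Theta(\sqrt{ns})}$, for regular $s$ between $1$ and $(1/2-\epsilon)\log n$ (Corollary 6.1). We do not treat smaller redundancies.

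The compressors of [10] print polynomial lists. For these we obtain two sharp thresholds, $\log^2 n$ and $\log^3 n$, according to whether compression is required almost everywhere or infinitely often (Theorem 7.1). The obstacle is that the compressor has to keep up with its input. If it may stay $\delta n$ bits behind, a polynomial time compressor comes within $\delta n$ bits of the complexity on every sequence, and no sublinear delay will do (Theorems 7.2 and 7.3). In all our results compressors are total, and decompressors have no time bound.

The square root has a simple explanation. A list of size $2^\lambda$ can guess the next $\lambda$ bits of the program. It must also guess where in the sequence each of the $g/\lambda$ portions of $\lambda$ bits of information arrives, at a cost of about $s$ bits per portion. The two costs are equal when $\lambda=\sqrt{gs}$.

A similar balance produces the $\sqrt n$ term in the block coding of Gács [7]. That term was removed from the program length in [1], whereas our lower bounds show that a square root cannot be removed from the exponent of the list size. Our upper bounds describe blocks by hash values, an idea of Muchnik [11]. The hashing used for Theorem 7.2 is adapted from [12, 2, 3].

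The proofs of Theorems 5.2, 7.2 and 7.3 are in the appendix.

## 2 Preliminaries

Strings are finite and sequences are infinite, and both are binary. We write $S[i..j]$ for bits $i$ through $j$ of $S$, counting from 1, and $x\sqsubseteq y$ if $x$ is a prefix of $y$. Logarithms have base 2, and "almost every" means all but finitely many. We fix an effective enumeration of Turing machines (TMs). For $m\ge 0$, *scale* $m$ is the set of positions $2^m+1,\dots,2^{m+1}$.

$K$ denotes plain Kolmogorov complexity (see [9]). Fewer than $2^{k+1}$ strings $y$ satisfy $K(y|x)\le k$, and they can be enumerated from $x$ and $k$. By symmetry of information, if $|xy|\le n$ and $n\ge2$, then

$$K(x)+K(y|x)\le K(xy)+O(\log n). \tag{1}$$

We also use Hoeffding's inequality: the average of $N$ independent variables with values in $[0,1]$ differs from its expectation by more than $\tau$ with probability at most $2e^{-2N\tau^2}$.

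## 3 Monotone compression with lists

The next two definitions follow [5, 10], with no restriction on the time or the output rate of the decompressor.

**Definition 3.1** *A decompression of a sequence $S$ is a pair $(D,p)$ of a TM and a sequence, such that $D(p[1..j])$ halts for every $j$ with output $S[1..i_j]$, where $i_j$ is nondecreasing and unbounded. Its use is $u(n)=\min\{j: i_j\ge n\}$.*

Every decompression satisfies $u(n)\ge K(S[1..n])-O(\log n)$.

**Definition 3.2** *A compressor is a TM $C$ that halts on every string and prints a nonempty list of strings. Its list size $\ell_C(n)$ is the largest number of entries printed on an input of length at most $n$.*

*A compression of $S$ with delay $d$ is a triple $(C,D,p)$, where $C$ is a compressor and $(D,p)$ is a decompression of $S$, such that for every $n\ge1$ the list $C(S[1..n])$ contains a prefix $p'$ of $p$ with $D(p')\sqsupseteq S[1..n-d(n)]$.*

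The delay is zero, as in [10], unless we say otherwise. A polynomial time compressor can be clocked, so for it totality is no restriction.

**Definition 3.3** *A compressor $C$ is universal with redundancy $r$ if every sequence $S$ has a compression $(C,D,p)$ with $u(n)\le K(S[1..n])+r(n)$ for almost every $n$.*

Our bounds involve a complexity bound $g$ and a target compression factor $2^s$.

**Definition 3.4** *Let $g,s$ be nondecreasing functions with positive integer values, and let $\lambda(n)=\sqrt{g(n)s(n)}$. The pair $(g,s)$ is admissible if*

$$g(n)=O(n),\qquad g(2n)=O(g(n)),\qquad s(2n)\le s(n)+1,\qquad \log n=O(\lambda(n)).$$

For an admissible pair, $s(n)=O(\log n)$ and $\lambda(2n)=O(\lambda(n))$.

## 4 Lists of size $2^{O(\sqrt{gs})}$ suffice

**Theorem 4.1** *Let $(g,s)$ be admissible and computable in time polynomial in $n$, and let $A\ge1$. There are a compressor $C$ running in time $2^{O(\lambda(n))}$ and a TM $D$ with the following property. Every $S$ such that $K(S[1..n])\le Ag(n)$ for all $n\ge 1$ has a compression $(C,D,p)$ with*

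$$u(n)\le K(S[1..n])+n2^{-s(n)}+O(\lambda(n)\log n).$$

*Proof.* We describe the construction in a form that can be reused in Section 7. Fix positive integers $w_m$ and nondecreasing powers of two $\lambda_m\ge m+1$, both computable in time $2^{O(m)}$. An *epoch* is a maximal set of scales with the same value of $\lambda_m$.

Given $S$, let $a_0=1$. Let $a_{i+1}$ be the least $a>a_i$, if there is one, such that

$$K(S[1..a])\ge K(S[1..a_i])+\lambda_m,$$

where $m$ is the scale of $a$. We call $a_1,a_2,\dots$ the *cuts*, and give a cut in scale $m$ the *weight* $\lambda_m$. By telescoping,

$$\text{the total weight of } a_1,\dots,a_i \text{ is at most } K(S[1..a_i]). \tag{2}$$

Let $t_m$ be the number of cuts in scale $m$.

Each scale will be declared either *copied* or *hashed*. In a copied scale all positions are *marked*. In a hashed scale without cuts nothing is marked. Any other hashed scale is divided into $\min(2^m,2^{\lceil\log t_m\rceil+w_m})$ equal cells, and the cells that contain a cut are marked. Thus a hashed scale has at most $t_m+2^{m-w_m}$ marked positions. Let $\mathrm{mk}(n)$ be the number of marked positions up to $n$.

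**Lemma 4.1** *For every constant $A'$ there are a TM $D$ and a compressor $C$, running in time $2^{O(\lambda_M)}$ on inputs whose length is in scale $M$, with the following property. Suppose $S$ and the choice of hashed scales satisfy*

$$\sum_{m\le M,\ m\text{ hashed}} t_mw_m\le A'\lambda_M\quad\text{for all } M. \tag{3}$$

*Then $S$ has a compression $(C,D,p)$ such that for $n$ in scale $M$,*

$$u(n)\le K(S[1..n])+\mathrm{mk}(n)+O(\lambda_M\log n).$$

To prove the lemma, call a maximal unmarked interval of a scale a *run*. Let $S[a+1..b]$ be a run in scale $m$, and take the largest $i$ with $a_i\le a$. The run contains no cut, so $K(S[1..b])<K(S[1..a_i])+\lambda_m$. Two applications of (1) give an absolute integer constant $c_0$ such that

$$K(S[a+1..b]\mid S[1..a])\le k_m:=\lambda_m+c_0(m+1).$$

The *candidates* for the run are the strings of length $b-a$ that satisfy this inequality.

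Let $l_m=k_m+2m+5$ and $v=(c_0+6)\lambda_m\ge l_m+m$. A *seed* for the epoch of $m$ is a pair $(\xi,\zeta)$ of elements of $\mathrm{GF}(2^v)$. The hash value of a string $y$ in scale $m$ consists of the first $l_m$ bits of $\zeta\sum_i y[i]\xi^i$. For a random seed, two different strings of equal length at most $2^m$ collide with probability at most $2^{m-v}+2^{-l_m}\le2^{1-l_m}$. Hence some run of scale $m$ collides with another of its candidates with probability at most

$$2^m\cdot2^{k_m+1}\cdot2^{1-l_m}=2^{-m-3}.$$

These probabilities sum to less than 1, so every epoch has a seed without such collisions. Fix one.

The program $p$ starts with $S[1]$ and then treats the scales in order. For each scale it contains a header, followed by the marked bits and the hash values of the runs, from left to right. The header describes the marking. In the first scale of an epoch it also gives the seed.

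The marking of a copied scale takes one bit. That of a hashed scale has a self-delimiting description of $O(1+t_mw_m)$ bits: write $t_m$ and the number of marked cells in unary, and give the number of cells skipped before each marked cell by its quotient by $2^{w_m}$ in unary and its remainder in binary. The seed length at least doubles from one epoch to the next. By (3), the headers of scales $0,\dots,M$ therefore have total length $O(\lambda_M)$.

$D$ copies the marked bits. It recovers each run by enumerating the candidates until one has the right hash value. It halts when its remaining input does not contain the whole of the next item.

On input $S[1..n]$ with $n$ in scale $M$, the compressor tries all $2^{O(\lambda_M)}$ possibilities for the headers. For each of them it computes the program up to the item that covers position $n$. If that item is a marked bit, it appends the bit. If it is a run, it appends each of the $2^{l_M}$ possible hash values. One of the resulting strings is the required prefix of $p$. (For $n=1$ it prints its input.) Since $n\le2^{\lambda_M}$, the time is $2^{O(\lambda_M)}$, including the construction of the fields.

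To bound $u(n)$, consider the runs that begin by position $n$. Those that start a scale contribute $O(\lambda_M\log n)$ bits in all. Any other such run directly follows a marked cell, and we charge it to a cut in that cell. By (3) there are at most $A'\lambda_M$ of these runs, and each costs the weight of its cut plus $O(\log n)$. By (2) and (1), the weights sum to at most $K(S[1..n])+O(\log n)$. Adding the headers and the marked bits proves the lemma. □

We now derive the theorem. Write $g_m=g(2^{m+1})$ and $s_m=s(2^{m+1})$. Let $\lambda_m$ be the least power of two that is at least $\max(m+1,\sqrt{g_ms_m})$, let $w_m=2s_m+2$, and hash every scale. For $n$ in scale $M$ we have $\lambda_M=O(\lambda(n))$.

Put $G_m=\sum_{j\le m}t_j\lambda_j$, so that $G_m\le Ag_m$ by (2). Summing over the scales with $t_m>0$,

$$\sum_{m\le M}t_ms_m\le\sum_{m\le M}t_m\lambda_m\sqrt{\frac{s_m}{g_m}}\le\sqrt{As_M}\sum_{m\le M}\frac{G_m-G_{m-1}}{\sqrt{G_m}}\le2\sqrt{As_MG_M}\le2A\lambda_M .$$

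So (3) holds with $A'=8A$.

For $m=M-j$ we have $s_m\ge\max(s_M-j,0)$, which gives $m-2s_m\le M-s_M-|j-s_M|$. Hence

$$\mathrm{mk}(n)\le\sum_{m\le M}\left(t_m+2^{m-w_m}\right)\le 2A\lambda_M+\tfrac34\,2^{M-s_M}\le O(\lambda(n))+n2^{-s(n)},$$

and Lemma 4.1 gives the stated bound. □

With $g(n)=n$ and $s$ constant, we obtain for every $\delta>0$ a compressor of list size $2^{O(\sqrt n)}$ that is universal with redundancy $\delta n$.

At the other extreme, take $g=s=\lceil\log(n+1)\rceil$. Every sequence of complexity $O(\log n)$ then has a polynomial time compressor with use $O(\log^2n)$. This covers the set of Kolmogorov random strings studied in [10], whose complement is computably enumerable.

## 5 Smaller lists do not suffice

The next result matches Theorem 4.1 whenever $\lambda$ is superlogarithmic and $n2^{-s(n)}$ is the main term of the use.

**Theorem 5.1** *Let $(g,s)$ be admissible with $\log n=o(\lambda(n))$. There is a sequence $S$ such that*

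1. *$S$ has a decompression with use $o(g(n))$;*
2. *for every compression of $S$ with list size $2^{o(\lambda(n))}$ and every $\eta>0$, we have $u(n)\ge n2^{-\eta s(n)}$ for infinitely many $n$.*

*Proof.* Each entry of a list determines a schedule, which says when its bits first appeared in the earlier lists. We put fresh information in a few windows, chosen so that every short schedule is too slow in one of them.

A *job* consists of the following data:

- integers $1\le n_0<n_1<\dots<n_W=n$, where *window* $t$ consists of positions $n_{t-1}+1,\dots,n_t$ and has length $b_t$;
- delays $d_0,\dots,d_W\ge0$ and caps $0\le J_0\le\dots\le J_W\le2n$;
- a nonempty finite set $E$ of compressors;
- a random subset $\mathbf Q$ of $\{1,\dots,W\}$, with rational probabilities.

Put

$$L=(2n+1)^2\sum_{C\in E}\ell_C(n).$$

For $x\in\{0,1\}^n$, let $T_t(x)$ be the set of prefixes of length at most $J_t$ of the entries of the lists $C(x[1..n_{t'}])$, for $C\in E$ and $t'\le t$. This set has at most $L$ elements, depends only on $x[1..n_t]$, and contains $T_{t-1}(x)$. For $q\in T_W(x)$, let $q_t$ be the longest prefix of $q$ in $T_t(x)$.

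**Lemma 5.1** *From a job and a string $z$ of length $n_0$, one can compute a possible value $Q$ of $\mathbf Q$ and a string $x^0\sqsupseteq z$ of length $n$, such that some $x\in\{0,1\}^n$ that agrees with $x^0$ outside the windows in $Q$ has the following property.*

*Let $(C,D,p)$ be a compression with delay $d$ of a sequence extending $x$, where $C\in E$ and $D$ is among the first $n$ TMs. Suppose $d(n_t)\le d_t$ and $u(n_t)\le J_t$ for all $t$. Then there are integers $j_0\le\dots\le j_W\le u(n)$ with $u(n_t-d_t)\le j_t\le J_t$, such that*

$$\Pr[\mathbf Q\subseteq H]>\frac1{4L},\quad\text{where } H=\{t\ge1: j_t-j_{t-1}>b_t-d_t-4\log L\}.$$

To prove the lemma, for $q\in T_W(x)$ let $H(x,q)$ be the set $H$ obtained from the numbers $j_t=|q_t|$. Call a set $H$ *small* if $\Pr[\mathbf Q\subseteq H]\le1/(4L)$. Say that $Q$ *escapes* $x$ if it is contained in none of the small sets $H(x,q)$.

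By the union bound, $\mathbf Q$ escapes any given $x$ with probability at least $3/4$. So some value $Q$ escapes at least $3/4$ of the $n$-bit extensions of $z$. By averaging, we can fix the bits outside the windows in $Q$ so that $Q$ escapes at least $3/4$ of the strings in the resulting subcube $X$. Exhaustive search finds $Q$ and $X$, and we let $x^0$ be the first element of $X$.

For $t\in Q$, call $x\in X$ *cheap at $t$* if one of the first $n$ TMs outputs an extension of $x[1..n_t-d_t]$ on an input formed by appending at most $b_t-d_t-4\log L$ bits to an element of $T_{t-1}(x)$. Given $x[1..n_{t-1}]$, there are at most $2nL^{-3}2^{b_t-d_t}$ such pairs of a machine and an input. Each pair is compatible with at most $2^{d_t}$ contents of window $t$. So the fraction of $X$ that is cheap at $t$ is at most $2nL^{-3}\le1/(4n)$. Since $|Q|\le n$, some $x\in X$ is escaped by $Q$ and is cheap at no $t\in Q$.

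Let $(C,D,p)$ be as in the statement. Let $q$ be the longest prefix of $p[1..u(n)]$ in $T_W(x)$, and let $j_t=|q_t|$. The assumptions on the delay and the use give $p[1..u(n_t-d_t)]\in T_t(x)$. Therefore $j_t\ge u(n_t-d_t)$ and

$$D(q_t)\sqsupseteq x[1..n_t-d_t]. \tag{4}$$

Since $x$ is cheap at no $t\in Q$, (4) implies $Q\subseteq H(x,q)$. Since $Q$ escapes $x$, the set $H(x,q)$ is not small. This proves the lemma. □

We use the lemma to build sequences as follows. Start from the string $0$. At each step, either append zeros until the length reaches the next power of two, or take a job starting at the current length and extend to the string $x$ of the lemma.

The program for the sequence records the kind of each step. For a job it also records the parameters, followed by the bits of $x$ in the windows of $Q$, which we call *free*. The decompressor computes $Q$ and $x^0$, and reads each free bit when it reaches its position. The parameters of our jobs, including the indices of the compressors, will always take $O(\log n)$ bits. The choice of steps need not be computable.

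For the theorem, note that $\lambda(n)=o(n)$. Also $\lambda/g=s/\lambda\to0$, so both $\lambda(n)$ and $\log n$ are $o(g(n))$. List the compressors of list size $2^{o(\lambda)}$ as $C_1,C_2,\dots$, each occurring infinitely often.

At stage $k$, choose $\kappa>0$ such that $3\kappa^2g(2^ki)\le g(i)/k$ for all $i$. Take a large power of two $n$, append zeros up to $n_0=n/2^k$, and run the following job:

- $E=\{C_k\}$, all delays are $0$, and all caps are $n$;
- all windows have length $b$, the least power of two that is at least $\kappa\lambda(n)$;
- $\mathbf Q$ consists of $B=\lceil\kappa\lambda(n)/s(n)\rceil$ independent uniformly chosen windows.

For large $n$ there are at most $Bb\le3\kappa^2g(n)\le g(n_0)/k$ free bits, and the whole program up to the end of the stage has length at most $2g(n_0)/k$. So from position $n_0$ until the next job, the use at position $i$ is at most $2g(i)/k+\log i+1$. This gives item 1.

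For fixed $k$ we have $\log L=o(\lambda(n))$. We may therefore also require

$$\log(4L)/B\le s(n)/k\qquad\text{and}\qquad 4\log L\le2^{-k}b.$$

Consider a compression $(C_k,D,p)$ of $S$ with $D$ among the first $n$ TMs. If $u(n)\le n$, Lemma 5.1 applies, and the fraction $\beta$ of windows in $H$ satisfies $\beta^B>1/(4L)$. Thus

$$u(n)\ge\beta W(b-4\log L)\ge2^{-s(n)/k}(1-2^{-k})^2\,n .$$

If $u(n)>n$, the final bound is trivial. Every compressor is treated at arbitrarily late stages and $s(n)\ge1$, so item 2 follows. □

By running jobs in every scale, we can defeat compression on almost all prefixes.

**Theorem 5.2** *Let $\lambda$ be nondecreasing, with $\lambda(2n)=O(\lambda(n))$, $\log n=o(\lambda(n))$ and $\lambda(n)=O(\sqrt n)$. There is a sequence $S$ with a decompression of use $o\big(\sum_{m\le\log n}\lambda(2^m)^2\big)$, such that every compression of $S$ with list size $2^{o(\lambda(n))}$ has $u(n)\ge(1-o(1))n$.*

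For $\lambda(n)=\sqrt n$, this is a sequence of complexity $o(n)$ on which lists of size $2^{o(\sqrt n)}$ save only $o(n)$ bits.

## 6 The trade-off between list size and redundancy is tight

Theorem 5.1 does not show that larger lists are needed to come closer to the complexity, because its bound on the use may fall below the complexity itself. The following result bounds the difference between the two.

**Theorem 6.1** *There are a constant $c$ and a sequence $S$ such that every compression $(C,D,p)$ of $S$ satisfies, for infinitely many $n$,*

$$u(n)\ge K(S[1..n])+n\,2^{-c\,(1+\log^2\ell_C(n)/n)}-c\sqrt n\log n. \tag{5}$$

*Proof.* List all compressors, each infinitely often, and devote one stage to each entry. Consider a stage for $C$, and let $z$ be the nonempty prefix of $S$ built so far. Take $n$ large, so that in particular $z$ and an index of $C$ have length at most $\log n$. We extend $z$ to a string $x$ of length $n$ such that (5) holds at $n$ for every compression $(C,D,p)$ of a sequence extending $x$ with $D$ among the first $n$ TMs. This suffices for the theorem. All constants below are absolute.

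Let $L=(2n+1)^2\ell_C(n)$. If $\log L>\sqrt{n\log n}$ and $c\ge2$, the middle term of (5) is at most 1, and any $x$ will do. So assume $\log L\le\sqrt{n\log n}$. Put

$$b=2\lceil10\log L+\sqrt n\,\rceil,\qquad W=\lfloor(n-|z|)/b\rfloor .$$

Then $W\le\sqrt n$ and $Wb\ge n/2$. Pad $z$ with zeros to length $n_0=n-Wb$, and let $n_t=n_0+tb$. Define $T_t(x)$ as in Section 5, with $E=\{C\}$ and all caps equal to $2n$.

Number the elements of $T_W(x)$ canonically by $\iota\in\{1,\dots,L\}$, with repetitions if necessary. Let $q_t(x,\iota)$ be the longest prefix of element $\iota$ that lies in $T_t(x)$, and put

$$y_t(x,\iota)=\big(x[1..n_t],\,q_t(x,\iota)\big).$$

Note that $y_t$ determines $y_{t-1}$. Let $\pi_t(x,\iota)$ be the fraction of the $n$-bit extensions $x'$ of $x[1..n_t]$ such that $y_t(x',\iota)=y_t(x,\iota)$. Omitting the arguments, let

$$a_t=\lfloor-\log\pi_t\rfloor,\qquad\Delta_t=|q_t|-|q_{t-1}|,\qquad e_t=\Delta_t-a_t+a_{t-1}.$$

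Informally, $a_t$ measures how much $q_t$ says about later windows, and $e_t$ is the room that entry $\iota$ reserves for window $t$. We shall give the windows amounts of information that no entry anticipates.

Let $h\in\{b/2+1,\dots,b\}^W$ and $F:\{0,1\}^{<n}\to\{0,1\}$. Let $X(h,F)$ be the set of $n$-bit extensions $x$ of $z$ in which, for every $t$, the first $h_t$ bits of window $t$ are arbitrary and every other position $i$ of the window satisfies $x[i]=F(x[1..i-1])$. For $x\in X(h,F)$, define $\hat\pi_t(x,\iota)$ like $\pi_t(x,\iota)$, with $x'$ restricted to $X(h,F)$. Let $\rho=nL^{-4/W}/64-W$.

**Lemma 6.1** *There is a pair $(h,F)$ such that at least half of the strings $x\in X(h,F)$ satisfy, for every $\iota$,*

*(a) $\pi_t/2\le\hat\pi_t\le2\pi_t$ for $0\le t\le W$;*

*(b) $\sum_{t=1}^W|h_t-e_t|\ge\rho$.*

To prove the lemma, choose $h$ and $F$ uniformly, and then $x$ uniformly in $X(h,F)$. For each fixed $h$, the string $x$ is a uniform extension of $z$. In particular $x$ is independent of $h$.

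Given $x[1..n_t]$, the string $q_t(x,\iota)$ has at most $L$ possible values, so $\Pr[\pi_t<L^{-4}]\le L^{-3}$. There are at most $L^2$ pairs $(t,\iota)$. Hence, except with probability $1/L$, all the $\pi_t$ are at least $L^{-4}$.

We have $\hat\pi_W=\pi_W=1$. For $t<W$, condition on $h$ and $x[1..n_t]$. The values of $F$ on strings of length at least $n_t$ remain uniform. Fix $\iota$ and $q'\in T_t(x)$, and consider the fraction of the extensions $x'\in X(h,F)$ of $x[1..n_t]$ with $q_t(x',\iota)=q'$. Its expectation is the corresponding fraction among all extensions. It is an average of $2^{h_{t+1}}\ge L^{10}$ variables in $[0,1]$, one for each choice of the arbitrary bits of window $t+1$. These variables are independent, since they depend on $F$ at disjoint sets of arguments.

By Hoeffding's inequality, the fraction deviates from its expectation by more than $L^{-4}/2$ with probability at most $2e^{-L^2/2}$. There are at most $L^3$ triples $(t,\iota,q')$, so the total probability of such a deviation is less than $1/L$. Thus (a) fails with probability at most $2/L$.

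For (b), condition on $x$, which fixes the numbers $e_t$ for every $\iota$. Let $\beta=L^{-4/W}/4$ and $\tau=\beta b/4-1/2$. For fixed $\iota$, the events $|h_t-e_t|<\tau$ are independent, and each has probability at most $\beta$. The probability that at least half of them occur is at most $2^W\beta^{W/2}=L^{-2}$. Otherwise the sum in (b) is at least $W\tau/2\ge\rho$. So (b) fails for some $\iota$ with probability at most $1/L$.

Since $3/L<1/2$, averaging over $(h,F)$ proves the lemma. □

Conditions (a) and (b) are decidable. So the first pair $(h,F)$ as in the lemma can be computed from $C$, $n$ and the unpadded $z$, that is, from $O(\log n)$ bits. Let $X=X(h,F)$ and $\sigma=\sum_th_t$, so that $|X|=2^\sigma$. By counting, some $x\in X$ satisfies (a), (b) and $K(x)\ge\sigma-1$. This is our extension of $z$.

Let $(C,D,p)$ be a compression as above. If $u(n)>2n$, then (5) is immediate. Otherwise $p[1..u(n)]$ is an element of $T_W(x)$, with some number $\iota$. As in (4), we have $D(q_t)\sqsupseteq x[1..n_t]$ for every $t$.

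Let $P_t$ be the fraction of $x'\in X$ with $y_t(x',\iota)=y_t(x,\iota)$, and let $\mu_t=\log(P_{t-1}/P_t)$. We have $P_t=2^{-(h_1+\dots+h_t)}\hat\pi_t$. By (a), $\mu_t-\Delta_t$ differs from $h_t-e_t$ by at most 3. Hence

$$\sum_t\mu_t\le\sigma,\qquad\sum_t\Delta_t\le u(n),\qquad\sum_t|\mu_t-\Delta_t|\ge\rho-3W. \tag{6}$$

We can describe $x$ as follows. First give $C$, $D$, $n$, the unpadded $z$, the number $\iota$, and the position of $q_0$ in $T_0(x)$. This takes $2\log L+O(\log n)$ bits. Then, for $t=1,\dots,W$, describe $y_t$ given $y_{t-1}$ in the shorter of two ways.

- Give its rank in order of decreasing conditional probability, for a uniform element of $X$. The rank is at most $2^{\mu_t}$.
- Give the $\Delta_t$ new bits of $q_t$, from which $D$ recovers $x[1..n_t]$.

Delimiting each step costs $O(\log n)$ bits. Using $2\min(\mu,\Delta)=\mu+\Delta-|\mu-\Delta|$, we get

$$\begin{aligned}
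2K(x)&\le2\sum_t\min(\mu_t,\Delta_t)+O(\sqrt n\log n)\\
&\le\sigma+u(n)-\rho+O(\sqrt n\log n)&&\text{by (6)}\\
&\le K(x)+u(n)-\rho+O(\sqrt n\log n)&&\text{by the choice of } x.
\end{aligned}$$

Finally $4\log L/W\le8b\log L/n=O(1+\log^2\ell_C(n)/n)$, which gives (5). □

**Corollary 6.1** *Let $s$ be a nondecreasing function with positive integer values, computable in time polynomial in $n$, with $s(2n)\le s(n)+1$. Suppose $s(n)\le\gamma\log n$ for some $\gamma<1/2$ and almost every $n$. Then some compressor of list size $2^{O(\sqrt{ns(n)})}$ is universal with redundancy $n2^{-s(n)}$, and no compressor of list size $2^{o(\sqrt{ns(n)})}$ is.*

*Proof.* For the upper bound, apply Theorem 4.1 with $g(n)=n$ and with $s+1$ in place of $s$. The error term $O(\sqrt n\log^{3/2}n)$ is $o(n2^{-s(n)})$.

For the lower bound, if $s$ is bounded use Theorem 5.2 with $\lambda(n)=\sqrt n$, noting that $n2^{-s(n)}\le n/2$. If $s$ is unbounded, Theorem 6.1 gives infinitely many $n$ with

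$$u(n)-K(S[1..n])\ge n2^{-o(s(n))}-c\sqrt n\log n>n2^{-s(n)}.\qquad\square$$

## 7 The power of polynomial lists

### 7.1 Two thresholds

The distinction in [10] between almost everywhere and infinitely often compression leads to two different thresholds.

**Theorem 7.1** *Let $\delta>0$.*

1. *If $K(S[1..n])=O(\log^2n)$, then $S$ has a compression with a polynomial time compressor and $u(n)\le\delta n$ for almost every $n$.*
2. *If $f(n)/\log^2n\to\infty$, then some sequence has a decompression with use $o(f(n))$, while all its compressions with polynomial list size have $\limsup u(n)/n\ge1$.*
3. *If $K(S[1..n])=O(\log^3n)$, then $S$ has a compression with a polynomial time compressor and $u(n)\le\delta n$ for infinitely many $n$.*
4. *If $f(n)/\log^3n\to\infty$, then some sequence has a decompression with use $o(f(n))$, while all its compressions with polynomial list size have $\liminf u(n)/n\ge1$.*

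*Proof.* Item 1 is Theorem 4.1 with $g(n)=\lceil\log(n+1)\rceil^2$ and $s$ a large constant.

For items 2 and 4, let $k=2$ and $k=3$ respectively. Choose a nondecreasing unbounded function $\phi$ with positive integer values, growing so slowly that $\phi(2n)\le2\phi(n)$, $\phi(n)=O(\log n)$ and $\phi(n)^2\log^kn=O(f(n))$. Let $\lambda(n)=\phi(n)\lceil\log(n+1)\rceil$. Every polynomial is $2^{o(\lambda(n))}$. Item 2 now follows from Theorem 5.1 with $g=\lambda^2$ and $s=1$, and item 4 from Theorem 5.2.

For item 3, we use Lemma 4.1 with $\lambda_m$ the least power of two that is at least $m+1$, and with $w_m=w$, where $2^{2-w}\le\delta$. For $e\ge1$, the epoch with $\lambda_m=2^e$ has $2^{e-1}$ scales. By (2) it contains $O(2^{3e}/2^e)=O(4^e)$ cuts. So for large $e$ it has $w$ consecutive scales that together contain $O(2^e)$ cuts.

Hash one such group in each large epoch, and copy all other scales. Then (3) holds for some $A'$, and the compressor runs in polynomial time. If $n$ is the last position of a hashed group, at most $n2^{-w}$ positions precede the group, and at most $n2^{-w}+O(\log n)$ are marked inside it. Hence $u(n)\le2^{1-w}n+O(\log^3n)\le\delta n$ for all large such $n$. □

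### 7.2 Compression with delay

A linear delay gives an analogue for infinite sequences of the short list theorem of [2].

**Theorem 7.2** *For every $\delta>0$ there are a polynomial time compressor $C$ and a TM $D$ such that every sequence $S$ has a compression $(C,D,p)$ with delay at most $\delta n$ and with $u(n)\le K(S[1..n])+\delta n$ for almost every $n$.*

The delay cannot be made sublinear.

**Theorem 7.3** *For every function $d(n)=o(n)$, some sequence has a decompression with use $o(n)$, while all its compressions with delay $d$ and polynomial list size have $\limsup u(n)/n\ge1$.*

# References

[1] G. Barmpalias and A. Lewis-Pye. Compression of data streams down to their information content. *IEEE Trans. Inf. Theory*, 65(7), 2019. arXiv:1710.02092.

[2] B. Bauwens, A. Makhlin, N. Vereshchagin, and M. Zimand. Short lists with short programs in short time. In *28th IEEE Conference on Computational Complexity*, pages 98–108, 2013. arXiv:1301.1547.

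[3] B. Bauwens and M. Zimand. Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time. arXiv:1911.04268, 2019.

[4] C. H. Bennett. Logical depth and physical complexity. In *The Universal Turing Machine, A Half-Century Survey*, pages 227–257, 1988.

[5] H. Buhrman and L. Longpré. Compressibility and resource bounded measure. *SIAM J. Comput.*, 31(3):876–886, 2001.

[6] D. Doty. Dimension extractors and optimal decompression. *Theory Comput. Syst.*, 43, 2008. arXiv:cs/0606078.

[7] P. Gács. Every sequence is reducible to a random one. *Information and Control*, 70:186–192, 1986.

[8] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[9] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 1993.

[10] P. Moser. On the polynomial depth of various sets of random strings. arXiv:1012.3548, 2010. Journal version in *Theor. Comput. Sci.*, 477:96–108, 2013.

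[11] An. A. Muchnik. Conditional complexity and codes. *Theor. Comput. Sci.*, 271:97–109, 2002.

[12] D. Musatov, A. Romashchenko, and A. Shen. Variations on Muchnik's conditional complexity theorem. *Theory Comput. Syst.*, 49, 2011.

[13] B. Ya. Ryabko. Noiseless coding of combinatorial sources, Hausdorff dimension, and Kolmogorov complexity. *Problems of Information Transmission*, 22, 1986.

[14] J. Teutsch. Short lists for shortest descriptions in short time. *Computational Complexity*, 23, 2014. arXiv:1212.6104.

[15] N. Vereshchagin. Short lists with short programs for functions. arXiv:1409.5906, 2014.

[16] M. Zimand. Short lists with short programs in short time – a short proof. arXiv:1302.1109, 2013.

# A Appendix

*Proof.* (of Theorem 5.2) List the compressors of list size $2^{o(\lambda)}$. For a power of two $r$ and a large $m$, divide scale $m$ into $r$ equal segments, and consider the following job on each segment.

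- $E$ consists of the first $r$ compressors, all delays are $0$, and all caps equal the endpoint $n$ of the segment.
- All windows have length $b$, the least power of two that is at least $r\log L$. (The number $L$ depends only on $E$ and $n$.)
- $\mathbf Q$ consists of $b$ independent uniformly chosen windows.

Let $L_m$ be the largest value of $L$ among these jobs. Their free bits and parameters total $O(r^3\log^2L_m)$ bits. For fixed $r$, this is $o(\lambda(2^m)^2)$ as $m\to\infty$. We can therefore let $r=r_m$ tend to infinity so slowly that the estimate remains true and the indices in $E$ take $O(m)$ bits. Then $rb=o(2^m)$, so the windows divide the segments exactly.

Build $S$ as in Section 5, running these jobs in all sufficiently large scales. Its program has the required use.

Fix a compression of $S$ with list size $2^{o(\lambda)}$, and a sufficiently late segment with endpoints $n_0$ and $n$. If $u(n)\le n$, Lemma 5.1 applies. The fraction $\beta$ of windows in $H$ satisfies $\beta>(4L)^{-1/b}\ge2^{-2/r}\ge1-2/r$. Therefore

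$$u(n)-u(n_0)\ge j_W-j_0\ge\beta(1-4/r)(n-n_0)\ge(1-6/r)(n-n_0).$$

Whether or not $u(n)\le n$, it follows that

$$n-u(n)\le\max\{0,\ n_0-u(n_0)+6(n-n_0)/r\}.$$

Since $r_m\to\infty$, iterating this inequality gives $u(n)\ge n-o(n)$ at the endpoints of segments. The segments have length $o(n)$ and $u$ is nondecreasing, so the bound holds for all $n$. □

*Proof.* (of Theorem 7.2) We use the expanders of Guruswami, Umans and Vadhan [8], in the following form. For every constant $\alpha>0$ and all $1\le k\le b$, there is a function $\Gamma:\{0,1\}^b\times\{0,1\}^v\to\{0,1\}^{k'}$, computable uniformly in time polynomial in $b$, with $v=O(\log b)$ and $k'\le(1+\alpha)k+O(\log b)$, such that

$$|\Gamma(Y\times\{0,1\}^v)|\ge(1-1/b)\,2^v|Y|\quad\text{whenever } |Y|\le2^k. \tag{7}$$

Let $r$ be a large power of two and $\alpha=1/r$. In this proof, epoch $e$ consists of the scales $2^e\le m<2^{e+1}$. The program copies $S$ up to a sufficiently late epoch, depending only on $r$. Each later scale $m$ is divided into $r$ blocks of length $b=2^m/r$.

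For a block $y$ preceded by the string $x$, let $k$ be the least multiple of $b/r$ that exceeds $K(y|x)$. The program gives the number $kr/b\le r+1$. If $k\ge b$, it then copies $y$.

Suppose $k<b$. Let $Y_0$ be the set of $b$-bit strings $y'$ with $K(y'|x)<k$. A seed $z\in\{0,1\}^v$ *isolates* $y'$ in $Y_i$ if no other $y''\in Y_i$ has $\Gamma(y'',z)=\Gamma(y',z)$. Let $Y_{i+1}$ consist of the elements of $Y_i$ that more than a fraction $4/b$ of the seeds fail to isolate. These sets can be enumerated uniformly from $x$, $b$ and $k$.

By (7), at most a fraction $2/b$ of the pairs in $Y_i\times\{0,1\}^v$ share their image with another pair. So $|Y_{i+1}|\le|Y_i|/2$, and $Y_{k+1}$ is empty.

Given $z$ and $\Gamma(y,z)$, take for each $i\le k$ the first enumerated $y'\in Y_i$ with $\Gamma(y',z)=\Gamma(y,z)$, if there is one. Call these strings the *suspects*. There are at most $b$ of them, and they can be enumerated. By considering the last $i$ with $y\in Y_i$, we see that $y$ is a suspect for all but a fraction $4/b$ of the seeds.

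The sum of $4/b$ over the blocks of a late epoch is less than 1. So there is one string $z_e$ of $O(2^e)$ bits whose prefixes of the appropriate lengths work for all blocks of epoch $e$. Read strings as integers. A wrong suspect is congruent to its block modulo at most $b$ primes, so $2^{O(2^e)}$ primes are excluded in the whole epoch. Hence some prime $\pi_e$ of $O(2^e)$ bits separates every block of the epoch from its wrong suspects.

The program contains $z_e$ and $\pi_e$ at the start of the epoch. For each block with $k<b$ it contains $\Gamma(y,z)$ and $y\bmod\pi_e$. The decompressor enumerates suspects until one has the right residue.

On input $S[1..n]$, the compressor tries all values of the seeds, the primes and the numbers $kr/b$ for the completed blocks. These make up $O(\log n)$ bits. For each choice it computes the program through the last completed block. It thus runs in polynomial time and has delay at most $n/r$.

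There are $O(\log n)$ completed blocks. By (1), the sum of $K(y|x)$ over them is at most $K(S[1..n])+O(\log^2n)$. Each costs at most $K(y|x)+2b/r+O(\log n)$ bits, and the current block costs at most $2n/r+O(\log n)$. Thus

$$u(n)\le K(S[1..n])+4n/r+O(\log^2n),$$

and it suffices to take $r\ge5/\delta$. □

*Proof.* (of Theorem 7.3) List the compressors of polynomial list size as $C_1,C_2,\dots$, each occurring infinitely often. We build $S$ as in Section 5, with one job in each stage.

At stage $k$, let $r=2^{k+2}$ and $E=\{C_k\}$. For a large integer $G$, let $N_i=r^{G+i}$ for $0\le i\le G$. Append zeros up to $n_0=N_0$. The job ends at $n=N_G=N_0^2$. There is an integer $a$, independent of $G$, such that $\log(4L)\le aG$. Let $B=ar$, and let $V\ge Br^2$ be a power of two independent of $G$. The job is as follows.

- For $1\le i\le G$, *group* $i$ consists of positions $N_{i-1}+1,\dots,N_i$ and is divided into $V$ equal windows.
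- $\mathbf Q$ consists of $B$ independent uniformly chosen windows from each group.
- The delays are $d_0=n_0$ and $d_t=b_t/r$ for $t\ge1$. The caps are $J_t=\lfloor(1-5/r)n_t\rfloor$.

We have $d_t\ge n_t/(2rV)$. So for large $G$, all the lengths are integers, $d(n_t)\le d_t$, and $4\log L\le b_t/r$.

Up to a position $N$ in group $i$, this job has at most $BN_i/V\le BrN/V\le N/r$ free bits. The bound $N/r$ also holds for positions beyond the job. For large $G$, the program before the free bits, including the parameters of the job, has length at most $N_0/r$. Hence $S$ has a decompression with use $o(n)$.

Consider a compression $(C_k,D,p)$ of $S$ with delay $d$ and with $D$ among the first $n$ TMs. Suppose $u(n_t)\le J_t$ for all $t$. Apply Lemma 5.1, and let $\beta_i$ be the fraction of the windows of group $i$ that belong to $H$. Then $\prod_i\beta_i^B>2^{-aG}$, so some $\beta_i$ exceeds $2^{-1/r}\ge1-1/r$. If $t$ is the last window of that group, then $n_t=N_i$ and

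$$j_t\ge\beta_i(1-2/r)(N_i-N_{i-1})\ge(1-4/r)N_i>J_t,$$

a contradiction. Thus $u(n_t)>(1-5/r)n_t$ for some $t$. Every compressor is treated at arbitrarily late stages, so $\limsup u(n)/n\ge1$. □
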